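# Root-n Inference on Average Partial Effects with an Unknown Link and Slowly Learned Correlated Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the average partial effect (APE) of a continuous covariate in a short panel where the heterogeneity depends on the covariate history through an unknown index. The link function, the distribution of the heterogeneity and the serial dependence are unspecified. Given an estimate of the index from a separate sample, we construct a closed-form estimator that uses the outcomes of other periods to raise the first-step error to a higher power. The results require sufficiently smooth response functions, a bounded index that still varies when the covariates of the periods used are fixed, and overlap and rank conditions. With a scalar index and $T$ binary outcomes, the estimator is $\sqrt n$-asymptotically normal whenever the index is learned at a rate $n^{-a}$ with $a>1/(2T)$. Without further information about the index this threshold cannot be lowered, even in the probit model. If the outcome of one other period follows a smooth transformation model, the rank condition can always be met and every $a>0$ suffices. For a sparse linear index in $p$ sub-Gaussian regressors, under monotonicity and a restricted-eigenvalue-type condition, this last case gives polynomial-time inference with up to $n^{1-\delta}/\log p$ relevant terms, for any $\delta>0$.

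JEL Classification: C14, C23, C25, C55

Keywords: Short panels; Correlated random effects; Unknown link function; Average partial effects; Proxy controls; High-dimensional inference

## 1 Introduction

A correlated random effects (CRE) probit model for a binary or fractional response specifies

$$E(Y_{it}\mid W_i,\alpha_i)=\Phi(W_{it}\beta+\alpha_i),\qquad \alpha_i=g(W_i)+\eta_i,\qquad \eta_i\mid W_i\sim\mathcal N(0,\sigma_\eta^2),\tag{1}$$

for $i=1,\dots,n$ and $t=1,\dots,T$. Here $W_i$ collects the covariate history and any time-constant covariates, and $T$ is fixed. Wooldridge and Zhu (2017) observe that theory rarely says what $g$ should be. They write $g(W_i)=V_i\gamma$ for a long list $V_i$ of functions of the history, estimate $\gamma$ by the Lasso, and debias to obtain inference on average partial effects (APEs).

Two restrictions remain. First, the probit link and the normality of $\eta_i$ are maintained. Second, $g$ must be learned quickly. Their conditions, like those of Hirshberg and Wager (2018), keep the number of important terms below $\sqrt n$. This is the sparse form of the usual requirement that a nuisance function be estimated faster than $n^{-1/4}$ (Chernozhukov et al., 2018).

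It is natural to expect that one restriction can be relaxed only by leaning on the other. For instance, Bonhomme, Jochmans and Weidner (2024) accommodate very slow first steps, and they do so by differentiating a known likelihood.

This paper relaxes both at once. We replace (1) by

$$E(Y_{it}\mid W_i,\alpha_i)=F_t(W_{it},\alpha_i),\qquad \mathcal L(\alpha_i\mid W_i)=\mathcal L(\alpha_i\mid G_i),\qquad G_i=g(W_i),\tag{2}$$

where the functions $F_t$, the conditional law $\mathcal L$ and the index $g$ are all unknown. The heterogeneity may have any dimension and need not enter additively.

The main result is Theorem 4.1. If a first step estimates the index at rate $n^{-a}$, and the other periods satisfy a rank condition of order $q$, then a linear estimator of the APE is $\sqrt n$-asymptotically normal as soon as $a>1/(2q)$. The theorem needs smooth response functions and an overlap condition. It also needs the index to vary when the covariates of the periods used are held fixed. A time-constant covariate or one spare period can supply that variation. Under these conditions, and with a scalar index, we obtain the following.

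1. With $T$ binary outcomes the rank condition can hold with $q=T$. For the probit and logit links it does so when the linear predictors of the comparison periods stay apart. No procedure that knows only the first step and its accuracy can improve the resulting exponent $\min\{1/2,aT\}$, even if the probit form is known (Theorem 4.2).
2. If one other period has a continuous outcome from a smooth transformation model, the rank condition can be met for every $q$. Any polynomial first-step rate is then enough (Theorem 5.1).
3. In that case, for a linear index under monotonicity and design conditions, inference can be done in polynomial time whenever $(1+|\gamma|_1)^2\log p\le n^{1-\delta}$ (Corollary 5.1).

The method rests on a geometric fact. With the covariates fixed, the mean outcomes of a unit trace out a curve as a scalar index varies. The osculating hyperplane of that curve gives a combination of outcomes that removes the heterogeneity to high order near a given point, and the first step only has to locate that point roughly. The hyperplane is unknown and cannot be estimated quickly. However, it solves linear equations in the observed outcomes, and the directions in which it is poorly estimated are those that matter least for the APE.

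Section 2 describes the model and Section 3 the estimator. Section 4 contains the theory and compares it with earlier work. Section 5 applies it to fractional responses and approximately sparse indices, and Section 6 concludes. Proofs are in Sections A and B.

**Notation.** We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $l_1$ and maximum norms. The sample average is $\mathbb P_n$, and $\|v\|_n^2=\mathbb P_n|v_i|^2$, with inner product $\langle\cdot,\cdot\rangle_n$. For a function of $(x,z)$, $\partial_1$ is the derivative in the first coordinate of $x$. For a multi-index $j$ of order $|j|$, $\partial_z^j$ is the corresponding derivative in $z$. The polynomials in $(x,z)$ of total degree at most $K$ form the space $\mathcal P_K$. The $C^s$ norm is the largest supremum of a derivative of order at most $s$. The letters $\Phi$ and $\phi$ denote the standard normal distribution function and density. Constants $c,C$ do not depend on $n$.

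## 2 Correlated random effects with an unknown link

Let $Y_{it}\in[0,1]$ and $W_{it}\in\mathbb R^d$, with $d$ fixed. The dimension of $W_i$ is unrestricted. Label the period of interest as period 1, and let the policy variable be the first coordinate of $W_{i1}$.

Periods $2,\dots,T_0$, where $2\le T_0\le T$, serve as comparison periods. Let $S_i\in[0,1]^N$ be a vector of known functions of their outcomes. The basic choice is $S_i=(1,Y_{i2},\dots,Y_{iT_0})^\top$.

**Assumption 2.1.** (i) The units are independent and identically distributed. (ii) Model (2) holds with $G_i\in\mathbb R^r$, and $F_1$ has a bounded derivative in the policy variable. (iii) $E(S_i\mid W_i,\alpha_i)$ depends only on $(W_{i2},\dots,W_{iT_0},\alpha_i)$.

For the basic choice of $S_i$, part (iii) follows from (ii). If $S_i$ contains powers of $Y_{i2}$, it extends strict exogeneity to those powers. In neither case is serial dependence restricted.

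Put $X_i=(W_{i1},\dots,W_{iT_0})$ and $U_i=(X_i,G_i)\in\mathbb R^D$, where $D=dT_0+r$. Integrating out $\alpha_i$ gives functions $m$ and $\mu$ with

$$E(Y_{i1}\mid W_i)=m(U_i),\qquad E(S_i\mid W_i)=\mu(U_i),\qquad \partial_1\mu=0.\tag{3}$$

For a known weight $\omega_i=\omega(X_i)$, the parameter of interest is

$$\theta=E[\omega_i\,\partial_1F_1(W_{i1},\alpha_i)]=E[\omega_i\,\partial_1m(U_i)].\tag{4}$$

The choice $\omega=1$ gives the usual APE. The theory uses Assumption 2.1 only through part (i), equation (3) and the last expression in (4). Restricting the population to a set of values of $X_i$ preserves the model.

## 3 Inference procedure

### 3.1 The first step

We take as given estimates $\hat G_i$ of the index, computed without the outcomes of the $n$ units in the sample, and put $\hat U_i=(X_i,\hat G_i)$. Any version of the index for which (3) and (4) hold will do.

For example, suppose $r=1$ and $E(Y_{i2}\mid W_i)$ is a smooth function of $(W_{i2},G_i)$ with positive derivative in $G_i$. Then that conditional mean is itself such a version, because the change of coordinates does not involve the policy variable. The first step can then be a regression of $Y_{i2}$ on $W_i$. Section 5.2 treats a high-dimensional linear index.

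### 3.2 Weighted linear estimation and debiasing

Fix an integer $q\ge2$, a degree $K$ and a number $h\in(0,1)$. Inside $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ and $\mathbb P_n$, a function written without an argument is evaluated at $\hat U_i$. Let $\Pi$ be the least squares projection of $\mathbb R^n$ onto $\{(f(\hat U_i))_{i\le n}:f\in\mathcal P_{2K}\}$.

For a function $b(x,z)\in\mathbb R^N$, define residual vectors $\rho_j(b)\in\mathbb R^n$ by

$$\rho_{ij}(b)=1\{j=0\}\,Y_{i1}-S_i^\top\partial_z^jb(\hat U_i),\qquad |j|<q.$$

We first solve the ridge problem

$$\hat b=\arg\min_{b\in\mathcal P_K^N}\ \sum_{|j|<q}h^{2|j|}\|\Pi\rho_j(b)\|_n^2+h^{2q-1}\|b\|_n^2.\tag{5}$$

Next, let $\hat\pi\in\mathcal P_{2K}$ solve the linear equations

$$\mathbb P_n[\hat\pi f]=\mathbb P_n[\omega_i\,\partial_1f]\quad\text{for all }f\in\mathcal P_{2K}.\tag{6}$$

The estimator is

$$\hat\theta=\mathbb P_n\big[\omega_iS_i^\top\partial_1\hat b+\hat\pi\,(Y_{i1}-S_i^\top\hat b)\big].\tag{7}$$

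Both (5) and (6) have closed-form solutions, which are unique with probability tending to one under the assumptions below.

**Some intuitions**

Let $\Lambda(x,z)$ be the matrix with columns $\partial_z^j\mu(x,z)$, $|j|<q$. Where it has full column rank, define

$$b^*=\Lambda(\Lambda^\top\Lambda)^{-1}(\partial_z^jm)_{|j|<q},\qquad R(x,z,z')=m(x,z')-\mu(x,z')^\top b^*(x,z).\tag{8}$$

By construction, $R$ vanishes to order $q$ at $z'=z$. Because $\partial_1\mu=0$, differentiating in the policy variable gives

$$E\big[S_i^\top\partial_1b^*(\hat U_i)\mid W_i,\hat G_i\big]=\partial_1m(U_i)+O(|G_i-\hat G_i|^q).$$

If $b^*$ were known, a first-step error of size $\epsilon$ would therefore cause a bias of only $\epsilon^q$. In the two-period linear model, $Y_{i1}-S_i^\top b^*$ is the first-differenced error.

To estimate $b^*$, note that $\rho_{ij}(b^*)$ has conditional mean $\partial_z^jR(X_i,\hat G_i,G_i)$, which is of order $\epsilon^{q-|j|}$. The higher equations are thus badly misspecified. But the equations of order $|j|$ are needed only to determine coefficients that multiply $(G_i-\hat G_i)^j$. Each contributes a bias of order $\epsilon^{q-|j|}\epsilon^{|j|}=\epsilon^q$. The weights in (5) keep the less accurate equations from contaminating the more accurate ones.

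## 4 Theoretical results

The distribution of the data may change with $n$, provided that $D,N,q$ and the constants $B,s,\zeta$ below stay fixed.

**Assumption 4.1 (Smoothness).** The functions $m$ and $\mu$ in (3) have $C^s$ norm at most $B$ on $\mathbb R^D$.

**Assumption 4.2 (Support).** The support $\mathcal U\subseteq[-B,B]^D$ of $U_i$ is a union of convex sets, each containing a ball of radius $1/B$. Moreover, $P(|U_i-u|\le t)\ge t^\zeta/B$ for all $u\in\mathcal U$ and $0<t\le1$.

**Assumption 4.3 (Rank).** The smallest eigenvalue of $\Lambda^\top\Lambda$ is at least $1/B$ on $\mathcal U$.

**Assumption 4.4 (Overlap and nondegeneracy).** (i) $|\omega|\le B$, and $|E[\omega_i\partial_1f(U_i)]|\le B\|f\|_2$ for every polynomial $f$, where $\|f\|_2^2=Ef(U_i)^2$. (ii) $E\omega_i\ge1/B$, and $\min_\lambda\mathrm{var}(Y_{i1}-\lambda^\top S_i\mid W_i)\ge1/B$ almost surely.

**Assumption 4.5 (First step).** The $\hat G_i$ are functions of $W_1,\dots,W_n$ and of auxiliary data independent of the sample. For some $a,a_0>0$,

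$$\big(\mathbb P_n|\hat G_i-G_i|^q\big)^{1/q}=O_p(n^{-a}),\qquad \max_i|\hat G_i-G_i|=O_p(n^{-a_0}).$$

*Remark.* Assumption 4.2 requires $G_i$ to vary given $X_i$, and it lets the density vanish polynomially at the boundary. Assumption 4.4(i) is the usual condition for an average derivative (Newey and Stoker, 1993). It holds if $U_i$ has a density $f_U$ such that $\omega f_U$ is absolutely continuous in the policy variable on the whole line and $\partial_1(\omega f_U)/f_U$ has a bounded second moment. The first-step error may be biased and correlated with the policy variable, and no derivative of $\hat g$ has to converge.

*Remark.* Assumption 4.3 requires $N\ge\binom{q-1+r}{r}$. Take $r=1$, $q=T_0$ and the basic $S_i$. Suppose the mean in period $t$ is $F(y_t)$, where $y_t=w_t\beta+\delta_t+z$ and $F'>0$. Then

$$\det\Lambda=\det\big[F^{(j)}(y_t)\big]_{2\le t\le T_0,\ 1\le j<T_0}.$$

For the probit and logit links, this is a nonvanishing multiple of a Vandermonde determinant, in the $y_t$ and the $F(y_t)$ respectively. It is nonzero whenever the $y_t$ are distinct. For $q=3$ the same is true of every link with $(\log F')''<0$. For $q\ge3$ the condition therefore limits these examples to subpopulations in which the comparison periods have separated linear predictors. The model of Section 5.1 has no such limitation.

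**Tuning.** We set

$$h=n^{-\varrho},\qquad K=\lceil n^\kappa\rceil,\qquad 0<\varrho<a,\qquad \varrho\le\frac1{2q},\qquad 0<\kappa\le\kappa_0,\qquad s\ge2q+\frac1\kappa.\tag{9}$$

The constant $\kappa_0>0$ is fixed in Section A and depends only on $(D,q,\zeta,a,a_0,\varrho)$. The required smoothness $s$ is finite but may be large, and it grows as $a-\varrho$ shrinks.

The first result shows that the error in $\hat b$ is much smaller in some directions than in others.

**Lemma 4.1.** Under Assumptions 2.1 and 4.1–4.5 and condition (9), there is a constant $c=c(D,q,\zeta)$ such that

$$\|\hat b-b^*\|_n=O_p(K^ch^{1/2}),\qquad \|\mu^\top\partial_z^j(\hat b-b^*)\|_n=O_p(K^ch^{q-|j|}),\quad |j|<q.$$

### 4.1 Asymptotic normality

Let $\pi_K\in\mathcal P_{2K}$ satisfy $E[\pi_K(U_i)f(U_i)]=E[\omega_i\partial_1f(U_i)]$ for all $f\in\mathcal P_{2K}$. Define

$$\psi_i=\omega_iS_i^\top\partial_1b^*(U_i)+\pi_K(U_i)\{Y_{i1}-S_i^\top b^*(U_i)\}-\theta,\qquad \sigma_n^2=E\psi_i^2.$$

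Let $\hat\sigma^2$ be the sample variance of the summands in (7).

**Theorem 4.1.** Under Assumptions 2.1 and 4.1–4.5 and condition (9), we have $E\psi_i=0$, $c\le\sigma_n^2\le C$, $\hat\sigma^2-\sigma_n^2=o_p(1)$, and

$$\hat\theta-\theta=\mathbb P_n\psi_i+o_p(h^q).\tag{10}$$

In particular:

(a) If $a>1/(2q)$ and $\varrho=1/(2q)$, then

$$\frac{\sqrt n(\hat\theta-\theta)}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1).$$

(b) If $a\le1/(2q)$, then $\hat\theta-\theta=o_p(n^{-q\varrho})$. Here $\varrho$ may be taken arbitrarily close to $a$ if $s$ is large enough.

Because $\hat\sigma^2$ is computed from unit-level terms, it accounts for serial dependence.

### 4.2 Sharpness of the threshold

One might suspect that a known link permits a slower first step. The next result shows that in general it does not.

**Theorem 4.2.** Fix $T\ge2$ and $s$. There are $c,\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, some family $\mathcal Q_\epsilon$ of distributions has the following properties.

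(a) Each member is a binary probit model (1) with period intercepts, one time-varying covariate, and two time-constant covariates $Z_{i1},Z_{i2}$.

(b) Each member satisfies Assumptions 2.1 and 4.1–4.4 with $r=1$, $T_0=q=T$, $\omega=1$ and the basic $S_i$. The constants do not depend on $\epsilon$.

(c) The first step $\hat G_i=Z_{i1}$ satisfies $|\hat G_i-G_i|\le\epsilon$.

(d) For every $n$ and every estimator $\tilde\theta$,

$$\sup_{P\in\mathcal Q_\epsilon}P\big(|\tilde\theta-\theta(P)|\ge c\epsilon^T\big)\ge\frac12.$$

Taking $\epsilon=n^{-a}$ rules out $\sqrt n$-consistency for $a<1/(2T)$ and matches the exponent in Theorem 4.1(b). The bound is structure-agnostic in the sense of Balakrishnan, Kennedy and Wasserman (2023): the index is restricted only by its distance from the first step and by the assumptions above. It is not a lower bound for any particular sparse class.

### 4.3 Comparison with nonparametric correlated random effects

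Altonji and Matzkin (2005) allow an unknown response function when the index is known. Liu, Poirier and Shiu (2021) also allow an index known up to finitely many coefficients. Chen, Si, Zhang and Zhou (2017) estimate slope coefficients at rate $\sqrt n$ in a binary model with an unknown $g$ and an unknown error distribution.

The closest model is that of Bester and Hansen (2009). They identify marginal effects from three periods with unknown smooth index functions, and the idea that other periods reveal an unknown index is theirs. Our contribution concerns how inaccurately the index may be estimated. Treating $\hat G_i$ as a generated regressor and applying a first-order correction, as in Escanciano and Pérez-Izquierdo (2023), leaves a quadratic remainder. This corresponds to $q=2$.

### 4.4 Comparison with higher-order orthogonality and proxy controls

Higher-order influence functions (Robins et al., 2008) pass the $n^{-1/4}$ barrier by using an approximating basis for the nuisance function. We use no basis for $g$ in the second step.

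Mackey, Syrgkanis and Zadik (2018) introduced higher-order orthogonal moments. They and Jin, Mackey and Syrgkanis (2025) construct such moments in the partially linear model from non-Gaussian treatment noise. Bonhomme, Jochmans and Weidner (2024) construct them from a parametric conditional likelihood. Bonhomme, Jochmans, Newey and Weidner (2026) use specified moment conditions and repeated observations on each unit. Expansions in a small measurement error (Chesher, 1991; Evdokimov and Zeleneev, 2023) are also related. In our setting the functions to be expanded are unknown and must be learned from the same mismeasured index. Lemma 4.1 resolves that circularity.

The function $b^*$ is a local, approximate version of the outcome bridge used with proxy controls (Miao, Geng and Tchetgen Tchetgen, 2018; Deaner, 2018). That literature assumes an exact bridge, which a few binary outcomes generally cannot provide for a continuous confounder. Our use of a ridge penalty to select a minimum-norm bridge follows Imbens, Kallus and Mao (2021), who study linear factor models. Feng (2020) approximates nonlinear factor models locally, using a growing number of measurements.

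To our knowledge, the equations in (5) and the resulting $q$th-order bias with an unknown response and fixed $T$ are new.

## 5 Application to fractional responses and approximately sparse indices

### 5.1 Continuously distributed responses

Let $r=1$ and $T_0=2$, and suppose that

$$Y_{i2}=H(W_{i2},G_i+\xi_i).\tag{11}$$

Here $H$ takes values in $[0,1]$ and is strictly increasing in its last argument. The composite error $\xi_i$ is independent of $W_i$ and has a smooth density with integrable derivatives of all orders. Both $H$ and this density are unknown and do not depend on $n$. We take $S_i=(1,Y_{i2},\dots,Y_{i2}^{N-1})^\top$.

**Theorem 5.1.** Suppose that (11) and Assumptions 2.1(i)–(ii), 4.2 and 4.4(i) hold, with $E\omega_i\ge1/B$ and $E[\mathrm{var}(Y_{i1}\mid W_i,Y_{i2})\mid W_i]\ge1/B$. Suppose also that $m$ and each function $E[H(w,z+\xi_i)^l]$ are fixed and have bounded derivatives of all orders.

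For any $a>0$, let $q\ge2$ exceed $1/(2a)$ and set $\varrho=1/(2q)$. Then, for all sufficiently large fixed $N$ and all sufficiently small $\kappa>0$, Theorem 4.1(a) applies to every first step of the form in Assumption 4.5 with $\max_i|\hat G_i-G_i|=O_p(n^{-a})$.

Three periods can thus be enough: one for the effect, one for the comparison, and one whose covariates move the index.

### 5.2 Approximately sparse indices

Now let $G_i=V_i\gamma$, where $V_i$ is a row of $p\ge n$ known functions of $W_i$. Normalize $\mathrm{var}(G_i)=1$.

**Assumption 5.1.** (i) For $t\le T_0$, we have $E(Y_{it}\mid W_i)=m_t(W_{it},G_i)$ and $G_i=\Gamma_t(W_{it},m_t(W_{it},G_i))$. The unknown functions $m_t,\Gamma_t$ have $C^{2d+2}$ norm at most $B$ on $\mathbb R^{d+1}$, and $\partial_y\Gamma_t(w,y)\ge1/B$ on $[-B,B]^d\times[0,1]$.

(ii) $|V_i|_\infty\le B$. For every $\gamma'$, the sub-Gaussian norm of $V_i\gamma'-EV_i\gamma'$ is at most $B\,\mathrm{var}(V_i\gamma')^{1/2}$.

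(iii) For every $\gamma'$,

$$\sum_{t\le T_0}E\,\mathrm{var}(G_i\mid W_{it},V_i\gamma')\ge B^{-1}\min_{\lambda\in\mathbb R}\mathrm{var}(G_i-\lambda V_i\gamma').$$

Part (iii) takes the place of a restricted eigenvalue condition. It excludes dictionaries in which a different linear index determines $G_i$ nonlinearly. Given Assumption 4.2, it holds with a suitable constant whenever $(X_i,V_i)$ is log-concave (Lemma A4).

**Lemma 5.1.** Let Assumptions 2.1, 4.2 and 5.1 hold, and let an independent sample of $n$ units be available. There are first steps which, after a shift and a possible change of sign, satisfy $\max_i|\hat G_i-G_i|=O_p(\epsilon_n\sqrt{\log n})$ whenever $\epsilon_n\to0$, in each of the following cases.

(a) $\epsilon_n^2=(1+|\gamma|_1)\sqrt{\log p/n}$. This first step runs in time polynomial in $n$ and $p$.

(b) $\epsilon_n^2=k\log p/n+n^{-4/5}$, where $\gamma$ has at most $k$ nonzero entries, $k$ is known, and $|\gamma|_1\le p$. This first step searches over supports.

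Shifts and sign changes of $\hat G_i$ leave $\hat\theta$ and $\hat\sigma$ unchanged, because they preserve $\mathcal P_K$ and $\mathcal P_{2K}$ and alter each $\rho_j$ by at most a sign.

**Corollary 5.1.** Fix $\delta>0$. Let Assumptions 2.1, 4.1–4.4 and 5.1 hold, with $\varrho=1/(2q)$, $\kappa$ small enough and $s$ large enough. Then $\sqrt n(\hat\theta-\theta)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$ in either of these cases:

(a) the first step of Lemma 5.1(a) is used and $(1+|\gamma|_1)^2\log p=O(n^{1-2/q-\delta})$;

(b) the first step of Lemma 5.1(b) is used, its conditions hold, and $k\log p=O(n^{1-1/q-\delta})$.

Under the conditions of Theorem 5.1 and Assumption 5.1, a suitable choice of $q$ and $N$ makes the polynomial-time procedure valid whenever

$$(1+|\gamma|_1)^2\log p=O(n^{1-\delta}).$$

The last condition holds for a $k$-sparse $\gamma$ of bounded Euclidean norm with $k\log p\le n^{1-\delta}$. Wooldridge and Zhu (2017) keep $|\gamma|_1$ bounded. In that case, for $q\ge3$ and $p$ polynomial in $n$, part (a) needs no further sparsity.

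## 6 Conclusion and future directions

Under smoothness, support, overlap and rank conditions, inference on an APE in a CRE model needs neither a known link nor an $n^{-1/4}$ estimate of the correlated effect. Each binary comparison period can raise the order of the bias by one, and this is the most that can be guaranteed. One continuous comparison outcome from a smooth transformation model can raise it to any order.

The results are asymptotic. We have not optimized $\kappa_0$ or the required smoothness, and we do not claim efficiency. The variance depends on the inverse of $\Lambda^\top\Lambda$ and may be large for large $q$, so a data-driven choice of $q$ and evidence on finite-sample behavior would be valuable. Other open questions are discrete policy variables, unbalanced panels, and binary panels in which the rank condition fails on part of the support.

## A Main proofs

In the proofs of Lemma 4.1, Theorem 4.1 and Lemmas A1–A3, write

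$$\epsilon=n^{-a},\qquad u_i=G_i-\hat G_i,\qquad e_{i0}=Y_{i1}-m(U_i),\qquad e_i=(e_{i1},\dots,e_{iN})^\top=S_i-\mu(U_i).$$

Let $\mathcal F$ be generated by $W_1,\dots,W_n$ and the auxiliary data. Given $\mathcal F$, the vectors $(e_{i0},e_i)$ are independent, centered and bounded. By (9), $\epsilon\le h$ and $n^{-1/2}\le h^q$. By Jensen's inequality, $\mathbb P_n|u_i|^l=O_p(\epsilon^l)$ for $1\le l\le q$.

We write $A\preceq A'$ if $A\le O_p(K^c)A'$, where $c$ depends only on $(D,q,\zeta)$. The factor $O_p(K^c)$ is common to all observations and all polynomials in the statement. Only finitely many such factors occur. We choose $\kappa_0$ so small that each of them, and also $K^2$, becomes $o_p(1)$ when multiplied by $\epsilon/h+h^{1/2}+n^{-a_0}$. In particular, we may work on the event $\max_i|u_i|\le K^{-2}$.

By Assumptions 4.1 and 4.3, $b^*$ has bounded $C^{s-q+1}$ norm on a neighborhood of $\mathcal U$ of fixed width. Apply Lemma B2 after a smooth cutoff. Since $K^{2q-1-s}\le n^{-1}$, there are $b_K,\mu_K\in\mathcal P_K^N$ with

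$$\|b_K-b^*\|_{C^q}+\|\mu_K-\mu\|_{C^q}\le C/n\tag{12}$$

on a smaller neighborhood of fixed width.

For $\Delta\in\mathcal P_K^N$, define $f_j=\mu_K^\top\partial_z^j\Delta\in\mathcal P_{2K}$ and

$$\mathcal E(\Delta)=\max_{|j|<q}h^{|j|}\|f_j\|_n+h^q\|\Delta\|_n,\qquad \mathcal A(\Delta)^2=\sum_{|j|<q}h^{2|j|}\|\Pi(S^\top\partial_z^j\Delta)\|_n^2.$$

Lemmas A1–A3, stated and proved at the end of this section, control these quantities.

**Proof of Lemma 4.1.** By Lemma A2 and (12), $|E[\rho_{ij}(b_K)\mid\mathcal F]|\le C(|u_i|^{q-|j|}+n^{-1})$. Apply Lemma A1(b) to this conditional mean and Lemma A1(c) to the centered part. This gives $\|\Pi\rho_j(b_K)\|_n\preceq\epsilon^{q-|j|}+n^{-1/2}$, and hence

$$\Big(\sum_{|j|<q}h^{2|j|}\|\Pi\rho_j(b_K)\|_n^2\Big)^{1/2}\preceq h^q.\tag{13}$$

Let $\Delta=\hat b-b_K$. The first-order condition for (5) in the direction $\Delta$ is

$$\mathcal A(\Delta)^2+h^{2q-1}\|\Delta\|_n^2=\sum_{|j|<q}h^{2|j|}\big\langle\Pi\rho_j(b_K),\Pi(S^\top\partial_z^j\Delta)\big\rangle_n-h^{2q-1}\langle b_K,\Delta\rangle_n.$$

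By (13), the absolute value of the sum is $\preceq h^q\mathcal A(\Delta)$.

By (8), $b^*$ is a combination of the vectors $\partial_z^l\mu$, $|l|<q$, with bounded coefficients. Lemma A3(a) and (12) therefore give $|\langle b_K,\Delta\rangle_n|\preceq h^{1-q}\mathcal E(\Delta)$. Using Lemma A3(c), we obtain

$$\mathcal A(\Delta)^2+h^{2q-1}\|\Delta\|_n^2\preceq h^q\{\mathcal A(\Delta)+h^q\|\Delta\|_n\}\le\sqrt2\,h^q\{\mathcal A(\Delta)^2+h^{2q-1}\|\Delta\|_n^2\}^{1/2}.$$

Dividing, and applying Lemma A3(c) once more, yields

$$\mathcal A(\Delta)\preceq h^q,\qquad \|\Delta\|_n\preceq h^{1/2},\qquad \mathcal E(\Delta)\preceq h^q.\tag{14}$$

Together with (12), this proves the lemma. □

**Proof of Theorem 4.1.** With $\Delta=\hat b-b_K$, write $\hat\theta=I_1+I_2$, where

$$I_1=\mathbb P_n[\omega_iS_i^\top\partial_1b_K+\hat\pi(Y_{i1}-S_i^\top b_K)],\qquad I_2=\mathbb P_n\big[S_i^\top(\omega_i\partial_1\Delta-\hat\pi\Delta)\big].$$

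Assumption 4.4(i) gives $\|\pi_K\|_2\le B$. Hence $\max_i|\hat\pi(\hat U_i)|\preceq1$ by Lemma A1(a) and (d).

*Step 1: the term $I_2$.* Substitute $S_i=\mu(\hat U_i)+\{\mu(U_i)-\mu(\hat U_i)\}+e_i$.

By (12) and $\partial_1\mu=0$, the first part contributes $\mathbb P_n[\omega_i\partial_1f_0-\hat\pi f_0]$, up to an error $\preceq n^{-1}\|\Delta\|_n$. That average is zero by (6).

The second part contributes $\preceq(\epsilon/h)\mathcal E(\Delta)$ by Lemma A3(b). The third contributes $\preceq n^{-1/2}\|\Delta\|_n$ by Lemma A1(c). Thus, by (14),

$$|I_2|\preceq h^q(\epsilon/h+h^{1/2}),$$

and so $I_2=o_p(h^q)$.

*Step 2: the term $I_1$.* Replacing $b_K$ by $b^*$ costs $\preceq n^{-1}$. After this replacement, the conditional mean given $\mathcal F$ is

$$\mathbb P_n\big[\omega_i\partial_1m(U_i)-\omega_i\partial_1R(X_i,\hat G_i,G_i)+\hat\pi R(X_i,\hat G_i,G_i)\big].$$

By Lemma A2, the last two terms contribute $\preceq\epsilon^q\le h^q(\epsilon/h)$. The centered part is

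$$\mathbb P_n\big[\omega_ie_i^\top\partial_1b^*(\hat U_i)+\hat\pi(\hat U_i)\{e_{i0}-e_i^\top b^*(\hat U_i)\}\big].$$

In this expression replace $\hat U_i$ by $U_i$ and $\hat\pi$ by $\pi_K$. The coefficients of $(e_{i0},e_i)$ are $\mathcal F$-measurable, and by Lemma A1 they change by $\preceq\epsilon+n^{-1/2}$ in the norm $\|\cdot\|_n$. By the conditional Chebyshev inequality, the average changes by $\preceq n^{-1/2}(\epsilon+n^{-1/2})$, which is $o_p(h^q)$.

Since $R$ and $\partial_1R$ vanish at $z'=z$, we have

$$\psi_i=\omega_i\partial_1m(U_i)-\theta+\omega_ie_i^\top\partial_1b^*(U_i)+\pi_K(U_i)\{e_{i0}-e_i^\top b^*(U_i)\}.$$

This proves (10) and $E\psi_i=0$.

*Step 3: the variance.* The bound $\sigma_n^2\le C$ follows from $\|\pi_K\|_2\le B$. Conditioning on $W_i$ and using Assumption 4.4(ii) gives $\sigma_n^2\ge\|\pi_K\|_2^2/B$. Taking $f(x,z)=x_1$ in the definition of $\pi_K$ gives $\|\pi_K\|_2\ge E\omega_i/B\ge B^{-2}$.

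By (16) below, $|\psi_i|\le CK^\zeta=o(\sqrt n)$. So the Lindeberg condition holds, and $\mathbb P_n\psi_i^2-\sigma_n^2=o_p(1)$. By (14) and Lemma A1, the summands in (7) differ from $\psi_i+\theta$ by $\preceq h^{1/2}$ in the norm $\|\cdot\|_n$. Hence $\hat\sigma^2-\sigma_n^2=o_p(1)$.

In case (a), $h^q=n^{-1/2}$. In case (b), $n^{-1/2}=o(h^q)$. Both conclusions now follow from (10). □

**Proof of Theorem 4.2.** The proof uses the standard device of two mixtures with matched moments.

*Step 1: the models.* Let the coordinates of $X_i=(W_{i1},\dots,W_{iT})$ and $Z_{i1}$ be independent, each with density $30y^2(1-y)^2$ on $[0,1]$. Let $Z_{i2}$ be independent of them and uniform on $[0,1]$. For a small $\eta\ge0$, set

$$Y_{it}=1\{W_{it}+2t+\eta1\{t=1\}+G_i+\upsilon_i>0\},$$

where $\upsilon_i$ is standard normal and independent of the covariates. The vector of conditional means is $M(X_i,G_i,\eta)$, with

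$$M_t(x,z,\eta)=\Phi(y_t+\eta1\{t=1\}),\qquad y_t=x_t+2t+z.$$

We have $Y_{i1}\le\dots\le Y_{iT}$. The conditional law of the outcome vector is therefore a fixed affine function of $M$.

*Step 2: matching the means.* Let $J(x,z)$ have entries $\Phi^{(j)}(y_t)/j!$ for $1\le t,j\le T$. The function $\Phi^{(j)}/\phi$ is a polynomial of degree exactly $j-1$, and the $y_t$ are distinct. So $J$ is invertible. Put $v=J^{-1}\partial_\eta M(x,z,0)$.

For $\xi\in\mathbb R^T$ let $p_j(\xi)=T^{-1}\sum_l\xi_l^j$, and let $\xi^0_l=l/(T+1)$. Define

$$\Psi_j=\epsilon^{-j}\Big[J^{-1}\frac1T\sum_{l=1}^T\big\{M(x,z+\epsilon\xi_l,\tau\epsilon^T)-M(x,z+\epsilon\xi_l^0,0)\big\}\Big]_j.$$

Taylor's formula gives

$$\Psi_j=p_j(\xi)-p_j(\xi^0)+\tau\epsilon^{T-j}v_j+O(\epsilon^{T+1-j}).\tag{15}$$

In particular, $\Psi$ extends analytically to $\epsilon=0$. At $(\xi,\tau,\epsilon)=(\xi^0,0,0)$ it vanishes, and its Jacobian in $\xi$ is a nonsingular rescaled Vandermonde matrix.

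Apply the implicit function theorem uniformly for $(x,z)$ in a compact neighborhood of the unit cube. For a small fixed $\tau>0$ and all small $\epsilon$, it gives a solution $\xi^1(x,z)\in[0,1]^T$ of $\Psi=0$. The first two derivatives of $\xi^1$ in $(x,z)$ are bounded uniformly in $\epsilon$.

*Step 3: the family.* Divide $[0,1]$ into $LT$ equal intervals. Let $\ell$ assign labels $1,\dots,T$ to them, using each label $L$ times. Under hypothesis $\iota\in\{0,1\}$, set

$$\eta=\iota\tau\epsilon^T,\qquad G_i=Z_{i1}+\epsilon\,\xi^\iota_{\ell(Z_{i2})}(X_i,Z_{i1}).$$

Let $\mathcal Q_\epsilon$ contain these distributions for all $\iota$, $L$ and $\ell$. Parts (a) and (c) are immediate.

For (b), the law of $U_i$ is an equal mixture of $T$ images of the law of $(X_i,Z_{i1})$. Each map is within $O(\epsilon)$ of the identity in $C^2$. Every point of the unit cube is the vertex of a cone of fixed size inside the cube, and the image of that cone contains a slightly smaller one. So Assumption 4.2 holds, with $\zeta=3(T+1)$.

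The density of $(X_i,Z_{i1})$ is continuously differentiable on $\mathbb R^{T+1}$ and has finite Fisher information for location. This information remains bounded under the maps and under mixing, which gives Assumption 4.4(i).

Assumption 4.3 follows from the Vandermonde argument in Step 2. Assumption 4.4(ii) holds because the $T+1$ possible outcome vectors are affinely independent and have conditional probabilities bounded away from zero. Assumptions 2.1 and 4.1 are clear.

*Step 4: separation.* The APE takes a single value $\theta_\iota$ under each hypothesis. Evaluate $y_t$ and $v$ at $(X_i,Z_{i1})$. By Taylor's formula and (15),

$$\theta_1-\theta_0=\tau\epsilon^TE\Big[\phi'(y_1)-\sum_{j=1}^Tv_j\Phi^{(j+1)}(y_1)/j!\Big]+O(\epsilon^{T+1}).$$

By the definition of $v$, we have $\sum_jv_j\Phi^{(j)}/j!=\phi Q$, where $Q$ is the polynomial of degree $T-1$ with $Q(y_t)=1\{t=1\}$. The expression in square brackets therefore equals

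$$-\phi(y_1)Q'(y_1)=\phi(y_1)\sum_{t\ge2}\frac1{y_t-y_1},$$

which is positive and bounded away from zero. Hence $\theta_1-\theta_0\ge2c\epsilon^T$ for small $\epsilon$.

*Step 5: indistinguishability.* Draw $\ell$ uniformly at random. For fixed $n$, as $L\to\infty$, the joint law of the pairs $(Z_{i2},\ell(Z_{i2}))$ converges in total variation to that of mutually independent uniform variables and uniform labels.

With such labels, Steps 1 and 2 show that the observed data have the same law under both hypotheses. The total variation distance between the two mixtures thus tends to zero. Le Cam's two-point inequality gives (d). □

**Proof of Theorem 5.1.** By (11), equation (3) holds for every $N$. All conditions of Theorem 4.1 other than Assumption 4.3 then hold by hypothesis, after enlarging $B$ according to $N$ and $s$.

Let $f$ be the density of $\xi_i$ and fix $(w,z)$. Suppose $\lambda\in\mathbb R^q$ lies in the kernel of $\Lambda$ for every $N$. Then

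$$\int H(w,y)^l\sum_{j<q}(-1)^j\lambda_jf^{(j)}(y-z)\,dy=0\quad\text{for all }l\ge0.$$

A finite signed measure on $[0,1]$ with vanishing moments is zero, and $H(w,\cdot)$ is strictly increasing. Hence $\sum_j(-1)^j\lambda_jf^{(j)}=0$.

Take Fourier transforms. The transform of $f$ is nonzero near the origin, so a polynomial with coefficients of modulus $|\lambda_j|$ vanishes on an interval. Thus $\lambda=0$.

The sets on which $\Lambda$ has rank $q$ are open and increase with $N$. We have shown that they cover $[-B,B]^D$, so by compactness one of them does. Continuity then gives Assumption 4.3 for that $N$ and every larger one. □

**Proof of Lemma 5.1.** We first construct $\hat\gamma$ from the auxiliary sample such that, for a new unit and with $\hat\gamma$ held fixed,

$$\sum_{t\le T_0}E\,\mathrm{var}(G\mid W_t,V\hat\gamma)=O_p(\epsilon_n^2).$$

Because $\Gamma_t$ is Lipschitz, it is enough to find predictors of $m_t(W_t,G)$ that depend only on $(W_t,V\hat\gamma)$ and have mean squared error $O_p(\epsilon_n^2)$.

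*Case (a).* The construction combines the Isotron of Kalai and Sastry (2009), the multiplicative weights method of Klivans and Meka (2017), and defensive forecasting (Vovk, Takemura and Shafer, 2005). See also Gollakota et al. (2023).

Extend $\Gamma_t$ from $[-B,B]^d\times[0,1]$ to a periodic function on a larger cube, using a smooth cutoff. Its Fourier coefficient at frequency $l$ is $O((1+|l|)^{-2d-2})$. So the vector $\varphi(w,y)$ of the $O(n)$ sines and cosines with $|l|_\infty\le n^{1/(d+1)}$ approximates $\Gamma_t$ to within $C/n$, with coefficients of bounded $l_1$ norm.

Let $\Xi_t(W_i,y)\in[-1,1]^{p'}$ consist of $V_i/B$ followed by $T_0$ blocks. Block $t$ equals $-\varphi(W_{it},y)$ and the others are zero. Then $p'=O(p)$, and some $\vartheta^*$ with $|\vartheta^*|_1\le C(1+|\gamma|_1)$ satisfies

$$\vartheta^{*\top}\Xi_t(W_i,y)=G_i-\Gamma_t(W_{it},y)+O(1/n)\quad\text{for all }t\le T_0,\ y\in[0,1].$$

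Process the auxiliary units in order. At unit $i$, compute $\vartheta_i$ from $\ell_1,\dots,\ell_{i-1}$ as in Lemma B3. For each $t$ put $\chi(y)=\vartheta_i^\top\Xi_t(W_i,y)$, and choose a prediction as follows:

- If $\chi(0)\le0$, set $\hat y_{it}=0$.
- Otherwise, if $\chi(1)\ge0$, set $\hat y_{it}=1$.
- Otherwise, use $O(\log n)$ bisection steps to find $\hat y_{it}\in[0,1]$ with $|\chi(\hat y_{it})|\le1/n$.

Then set $\ell_i=\sum_t(Y_{it}-\hat y_{it})\Xi_t(W_i,\hat y_{it})$.

By construction $\vartheta_i^\top\ell_i\le T_0/n$. Lemma B3 gives $|\sum_i\ell_i|_\infty\le C\sqrt{n\log p}$. On the other hand, with $m_{it}=m_t(W_{it},G_i)$,

$$E\vartheta^{*\top}\ell_i\ge\sum_tE\big[(m_{it}-\hat y_{it})\{\Gamma_t(W_{it},m_{it})-\Gamma_t(W_{it},\hat y_{it})\}\big]-\frac Cn\ge\frac1B\sum_tE(m_{it}-\hat y_{it})^2-\frac Cn.$$

It follows that $n^{-1}\sum_{i,t}E(m_{it}-\hat y_{it})^2\le C\epsilon_n^2$.

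Let $\hat\gamma$ be the first $p$ entries of $\vartheta_I$, where $I$ is uniform on $\{1,\dots,n\}$. The prediction rule of round $I$ depends on a unit only through $(W_t,V\hat\gamma)$. Since $\vartheta_i$ is independent of unit $i$, Markov's inequality gives the claim.

*Case (b).* Use least squares over functions $(\tilde m_t(W_t,V\tilde\gamma))_{t\le T_0}$, truncated to $[0,1]$. Let $\tilde m_t$ range over an $n^{-2/5}$-net of the $C^{2d+2}$ ball on $[-2B,2B]^{d+1}$, extended by zero. Let $\tilde\gamma$ range over the $k$-sparse vectors with entries on a grid of mesh $1/(np)$ in $[-p,p]$.

By Lemma B4, the logarithm of the number of candidates is $O(n^{1/5}+k\log p)$. The best candidate has squared error $O(n^{-4/5})$. The claim follows from the second part of that lemma.

*Conclusion in both cases.* Assumption 5.1(iii) shows that $V\hat\gamma$ is nonconstant with probability tending to one. Let $G'$ be its standardized version, signed so that its correlation $\rho$ with $G$ is nonnegative. The same assumption gives

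$$\mathrm{var}(G-G')=2(1-\rho)\le2(1-\rho^2)=O_p(\epsilon_n^2).$$

By Assumption 5.1(ii), on the main sample $\max_i|G_i-EG-G_i'|=O_p(\epsilon_n\sqrt{\log n})$ and $\max_i|G_i'|=O_p(\sqrt{\log n})$.

Finally, let $\hat G_i$ be $V_i\hat\gamma$ divided by its standard deviation in the main sample. That standard deviation has relative error $O_p(n^{-1/2})=O_p(\epsilon_n)$, which completes the proof. □

**Proof of Corollary 5.1.** In both cases $\epsilon_n\sqrt{\log n}=O(n^{-a})$ for some $a>1/(2q)$. In case (b) this uses $2/5>1/(2q)$. Apply Lemma 5.1 and Theorem 4.1(a). For the last statement, choose $q>2/\delta$ and use Theorem 5.1. □

**Lemma A1.** Under the conditions of Theorem 4.1, the following hold uniformly over $f,\tilde f\in\mathcal P_{2K}$ and $v\in\mathbb R^n$.

(a) $\|f\|_n=(1+o_p(1))\|f\|_2$. Within distance $K^{-2}$ of $\mathcal U$, every derivative of $f$ of order at most $q$ is $\preceq\|f\|_n$ in absolute value.

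(b) $\|\Pi v\|_n\preceq\mathbb P_n|v_i|$.

(c) $|\mathbb P_n[f\tilde fe_{il}]|+|\mathbb P_n[\omega_if\tilde fe_{il}]|\preceq n^{-1/2}\|f\|_n\|\tilde f\|_n$ for $0\le l\le N$.

(d) $\|\hat\pi-\pi_K\|_2\preceq\epsilon+n^{-1/2}$.

**Proof.** Let $\bar f=\max_{\mathcal U}|f|$. Apply Lemma B1 repeatedly on the convex sets in Assumption 4.2. This bounds each derivative of order $l$ by $(CK^2)^l\bar f$ on $\mathcal U$. Summing the Taylor series gives the same bounds, up to a constant factor, within distance $K^{-2}$ of $\mathcal U$.

In particular, $|f|\ge\bar f/2$ on a ball of radius $cK^{-2}$ around a maximizer. That ball has probability at least $cK^{-2\zeta}$, so

$$\bar f\le CK^\zeta\|f\|_2.\tag{16}$$

Let $\mathbf p$ be an orthonormal basis of $\mathcal P_{2K}$ for $\|\cdot\|_2$. It has at most $(2K+1)^D$ elements. The bounds above, the mean value theorem and Chebyshev's inequality give, in the Frobenius norm,

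$$|\mathbb P_n[\mathbf p\mathbf p^\top]-I|+|\mathbb P_n[\omega_i\partial_1\mathbf p]-E[\omega_i\partial_1\mathbf p(U_i)]|\preceq\mathbb P_n|u_i|+n^{-1/2}.$$

This proves (a). It also proves (d), since $|E[\omega_i\partial_1\mathbf p(U_i)]|=\|\pi_K\|_2\le B$.

Part (b) follows from (a) and the identity $\|\Pi v\|_n=\sup_{\|f\|_n=1}\mathbb P_n[fv_i]$.

For (c), each entry of $\mathbb P_n[\mathbf p\mathbf p^\top e_{il}]$ has conditional mean zero and conditional variance $\preceq1/n$. The same holds with the factor $\omega_i$. Sum over the entries and use (a). □

**Lemma A2.** For $(x,z)$ in a fixed neighborhood of $\mathcal U$, $|z'-z|\le1$ and $|j|<q$,

$$|\partial_z^jR(x,z,z')|\le C|z'-z|^{q-|j|},\qquad |\partial_1R(x,z,z')|\le C|z'-z|^q.$$

Moreover, $E[\rho_{ij}(b^*)\mid\mathcal F]=\partial_z^jR(X_i,\hat G_i,G_i)$.

**Proof.** By (8), $\Lambda^\top b^*=(\partial_z^jm)_{|j|<q}$. So all derivatives of $R$ in $z'$ of order below $q$ vanish at $z'=z$. Taylor's formula with integral remainder gives

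$$R(x,z,z')=\sum_{|l|=q}(z'-z)^lR_l(x,z,z').$$

The $R_l$ have bounded $C^q$ norms because $s\ge2q$. Differentiating this identity gives both bounds. The last claim follows from (3). □

**Lemma A3.** Uniformly over $\Delta\in\mathcal P_K^N$, for $|j|,|l|<q$ and $\iota\in\{0,1\}$:

(a) $\big|\partial_z^l\mu(\hat U_i)^\top\partial_1^\iota\partial_z^j\Delta(\hat U_i)\big|\preceq h^{-|j|-|l|}\mathcal E(\Delta)$;

(b) $\mathbb P_n\big|\{\mu(U_i)-\mu(\hat U_i)\}^\top\partial_1^\iota\partial_z^j\Delta(\hat U_i)\big|\preceq(\epsilon/h)\,h^{-|j|}\mathcal E(\Delta)$;

(c) $\mathcal E(\Delta)\preceq\mathcal A(\Delta)+h^q\|\Delta\|_n$.

**Proof.** (a) If $|j|+|l|\ge q$, then Lemma A1(a) shows that the left side is $\preceq\|\Delta\|_n\le h^{-q}\mathcal E(\Delta)$, which is enough.

Otherwise, use the following form of the Leibniz rule:

$$(\partial_z^l\mu_K)^\top\partial_z^j\Delta=\sum_{l'\le l}(-1)^{|l'|}\binom l{l'}\partial_z^{l-l'}f_{j+l'}.$$

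By Lemma A1(a), each term on the right, and its derivative $\partial_1$, is in absolute value

$$\preceq\|f_{j+l'}\|_n\le h^{-|j|-|l|}\mathcal E(\Delta).$$

Replacing $\mu_K$ by $\mu$ on the left costs $\preceq n^{-1}\|\Delta\|_n\le\mathcal E(\Delta)$ by (12), with or without the derivative $\partial_1$. After this replacement $\partial_1$ acts only on $\Delta$, because $\partial_1\mu=0$.

(b) Expand

$$\mu(U_i)-\mu(\hat U_i)=\sum_{1\le|l|<q}\partial_z^l\mu(\hat U_i)\,u_i^l/l!+O(|u_i|^q).$$

Use (a) for the sum, and $\|\Delta\|_n\le h^{-q}\mathcal E(\Delta)$ for the remainder. The $i$th summand in (b) is then

$$\preceq h^{-|j|}\mathcal E(\Delta)\sum_{l=1}^q(|u_i|/h)^l.$$

The sample average of the last sum is $O_p(\epsilon/h)$.

(c) Write

$$S_i^\top\partial_z^j\Delta=f_j+\{\mu(U_i)-\mu_K(\hat U_i)\}^\top\partial_z^j\Delta+e_i^\top\partial_z^j\Delta,$$

and apply $\Pi$, which fixes $f_j$. Bound the middle term by (b), (12) and Lemma A1(b). Bound the last term by Lemma A1(c). Multiplying by $h^{|j|}$, maximizing over $j$ and using $n^{-1/2}\le h^q$ gives

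$$\mathcal E(\Delta)\le\mathcal A(\Delta)+O_p(K^c)\{(\epsilon/h)\mathcal E(\Delta)+h^q\|\Delta\|_n\}.$$

Since $K^c\epsilon/h\to0$, the term in $\mathcal E(\Delta)$ on the right can be absorbed on the left. □

**Lemma A4.** If Assumption 4.2 holds and $(X_i,V_i)$ is log-concave, then Assumption 5.1(iii) holds with a constant that does not depend on $p$.

**Proof.** Put $G'=V\gamma'$ and center all variables. For $t=1,2$, let $r_t=G-\lambda_tG'-W_tc_t$ be the residual from the linear projection of $G$ on $(G',W_t)$.

Suppose $r_t\ne0$. Standardize it and append an orthonormal basis for the span of $(G',W_t)$. The result is an isotropic log-concave vector of dimension at most $d+2$. Its density is bounded by a constant depending only on $d$ (Lovász and Vempala, 2007, Theorem 5.14).

The appended coordinates lie in a fixed ball with probability at least $3/4$. Hence, for a small enough $c>0$, the standardized residual lies within $c$ of any function of $(G',W_t)$ with probability at most $1/2$. Therefore

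$$E\,\mathrm{var}(G\mid W_t,G')\ge c'Er_t^2.$$

Suppose $|\lambda_1|\le|\lambda_2|$; the other case is symmetric. Let $\varsigma=\lambda_1/\lambda_2$, with $0/0=0$. Then

$$r_1-\varsigma r_2=(1-\varsigma)G-W_1c_1+\varsigma W_2c_2.$$

Assumption 4.2 bounds the smallest eigenvalue of the covariance matrix of $U$ away from zero. So $|c_1|^2\le C(Er_1^2+Er_2^2)$. It follows that $\mathrm{var}(G-\lambda_1G')\le C(Er_1^2+Er_2^2)$. □

## B Additional lemmas

**Lemma B1.** If $A\subset\mathbb R^D$ is compact and convex with minimal width $w>0$, and $f$ is a polynomial of degree at most $K$, then

$$\max_A|\nabla f|\le\frac{4K^2}{w}\max_A|f|.$$

*Remark.* This is the Markov inequality of Wilhelmsen (1974).

**Lemma B2.** Let $f\in C^s(\mathbb R^D)$ be supported in a fixed cube, and let $K\ge s$. There is a polynomial $f_K$ of degree at most $K$ such that, on that cube,

$$\|f-f_K\|_{C^l}\le CK^{l-s}\|f\|_{C^s},\qquad 0\le l\le s.$$

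*Remark.* This follows from Theorem 1 of Bagby, Bos and Levenberg (2002).

**Lemma B3.** Let $\ell_1,\dots,\ell_n\in[-T_0,T_0]^{p'}$ be arbitrary, with $p'\ge2$. Put $L_i=\sum_{i'\le i}\ell_{i'}$ and $\lambda=\sqrt{\log p'/n}$, and define

$$\vartheta_{ij}=\frac{\sinh(\lambda L_{i-1,j})}{\sum_l\cosh(\lambda L_{i-1,l})}.$$

Then

$$|L_n|_\infty\le\sum_i\vartheta_i^\top\ell_i+\frac{\log(2p')}{\lambda}+\frac{\lambda nT_0^2}{2}.$$

*Remark.* This is the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), applied to the $2p'$ signed coordinates.

**Lemma B4.** A $C^s$ ball on a cube in $\mathbb R^{d+1}$ has an $\eta$-net in the supremum norm whose cardinality has logarithm at most $C\eta^{-(d+1)/s}$. For bounded responses with regression function $f^*$, least squares over a finite, uniformly bounded class $\mathcal G$ has squared $L^2$ error

$$O_p\Big(\min_{f\in\mathcal G}\|f-f^*\|_{L^2}^2+\frac{1+\log|\mathcal G|}{n}\Big).$$

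*Remark.* The first statement is Theorem 2.7.1 of van der Vaart and Wellner (1996). The second follows from Bernstein's inequality and a union bound, because the excess squared loss is bounded and its variance is at most a constant times its mean.
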